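# A short proof of facet lifting for the N₀ and N relaxations under graph operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aguilera, Escalante and Fekete (2014) showed how facets of the Lovász–Schrijver relaxations of the stable set polytope give rise to new facets after an odd subdivision, a node stretching or a star subdivision. We derive their three facet theorems from one matrix computation and one dimension count. The hypotheses are theirs: for odd subdivisions the lifting coefficient is positive and the facet is not the subdivided edge; for the other two operations the lifted inequality is valid, with an additional tightness condition for stretchings. For star subdivisions one nonnegativity facet must also be excluded. We also show that a clique subdivision can decrease the $N_0$- and $N$-ranks, contrary to another theorem of their paper.

*Keywords:* Lift-and-project operators; Stable set polytope; Facets; Graph operations

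## 1. Introduction

The operators $N_0$ and $N$ of Lovász and Schrijver [10] tighten a polytope in the unit cube without removing any of its integer points. Let $N_\sharp$ stand for either of them. Applying it $k$ times to the fractional stable set polytope of a graph $G$ gives a relaxation $N_\sharp^k(G)$ of the stable set polytope $\mathrm{STAB}(G)$. The first $k$ at which the two agree is the rank $r_\sharp(G)$.

Wolsey [11] and Lipták and Lovász [8] constructed facets of $\mathrm{STAB}(G')$ from those of $\mathrm{STAB}(G)$ when $G'$ arises from $G$ by an odd subdivision of an edge, a stretching of a node or a subdivision of a star. Lipták and Tunçel [9] proved that these operations never lower the ranks. The central result of Aguilera, Escalante and Fekete [1, Theorems 3.4, 3.5, 4.2 and 5.3] is that, under suitable hypotheses, the three facet constructions work for every $N_\sharp^k(G)$. This is the result that we reprove.

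The proof in [1] treats the operations separately. For each one it quotes from [9] an embedding of $N_\sharp^k(G)$ into $N_\sharp^k(G')$ and lists affinely independent points. It also proves three converses to these embeddings, each by an induction on its own block matrix. Here the embeddings and their converses all follow from Lemma 2.1, which reduces them to checking edge inequalities. What remains of each facet theorem is to see that a few slack vectors are linearly independent. No result of [1] or [9] is assumed.

The ingredients have a history. The behavior of the operators under restriction to faces and under flipping or duplicating coordinates is well known; see Cook and Dash [5], Hong and Tunçel [7] and, for a recent treatment of faces, Cornuéjols and Patil [6]. The closest work is that of Au and Tunçel [3]. They unify the embeddings by the matrix congruence that we use [3, Proposition 11], stating it for the semidefinite operator and noting that it applies to $N_0$ and $N$. They also study stretchings into many parts, and lift facets of $\mathrm{STAB}(G)$ along them [3, Proposition 15]. Lemma 2.1 merges their congruence with the face argument, so that one computation works in both directions. Our contribution is the resulting common proof. Except in one degenerate case, the tight points that it uses are those of [1].

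Two statements of [1] need correction. The star theorem, as printed, fails for the nonnegativity facet of the center, and we prove it for every other facet. The assertion that clique subdivisions never lower the ranks [1, Theorem 6.5] is false, and we give a counter-example. The facet theorems do not depend on that assertion.

Section 2 contains the two general lemmas, and Sections 3, 4 and 5 contain the three facet theorems. Section 6 concerns clique subdivisions. In Section 7 we recover the application in [1] to the $N-N_0$ conjecture.

## 2. Preliminaries

We write $\mathbf e_i$ for the unit vectors and $x(I)=\sum_{i\in I}x_i$. A point is *tight* for an inequality if it satisfies it with equality. Inequalities that differ by a positive factor are regarded as the same facet.

### 2.1. The $N_0$ and $N$ operators

For a polytope $\mathcal K\subset[0,1]^n$, let $\operatorname{cone}(\mathcal K)=\{(t,tx):t\ge0,\ x\in\mathcal K\}$, with coordinates indexed by $0,\dots,n$. Put
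$$L_n=\{\mathbf e_i,\ \mathbf e_0-\mathbf e_i:\ 0\le i\le n\}.$$
This set is closed under $\ell\mapsto\mathbf e_0-\ell$. A matrix $Y$ *represents $x$ over $\mathcal K$* if
$$Y\mathbf e_0=(1,x),\qquad Y\ell\in\operatorname{cone}(\mathcal K),\qquad(\mathbf e_0-\ell)^{\mathrm T}Y\ell=0\qquad\text{for all }\ell\in L_n.\tag{2.1}$$
The last condition says that $Y_{0i}=Y_{ii}=Y_{i0}$ for all $i$. Thus $N_0(\mathcal K)$, as defined in [10], is the set of points having a representation, and $N(\mathcal K)$ is the set of points having a symmetric one. Both are polytopes contained in $\mathcal K$ and containing its integer points.

We call $\phi:\mathbb R^n\to\mathbb R^m$ a *substitution* if each coordinate of $\phi(x)$ has the form $x_i$, $1-x_i$ or $0$.

**Lemma 2.1.** *Let $\mathcal K\subset[0,1]^n$ and $\mathcal K'\subset[0,1]^m$ be polytopes and let $\phi$ be a substitution. Let $H=\{x:h(x)=0\}$, where $h$ is affine and nonnegative on $\mathcal K$ (possibly $h\equiv0$). If $\phi(\mathcal K\cap H)\subset\mathcal K'$, then*
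$$\phi\big(N_\sharp^k(\mathcal K)\cap H\big)\subset N_\sharp^k(\mathcal K')\quad\text{for all }k\ge0.$$

**Proof.** Since $h$ remains nonnegative on $N_\sharp(\mathcal K)$, it suffices to treat $k=1$ and iterate. Write $(1,\phi(x))=A\,(1,x)$, where row $0$ of $A$ is $\mathbf e_0$ and all rows lie in $L_n$. Then $A^{\mathrm T}\mathbf e_0=\mathbf e_0$ and $A^{\mathrm T}L_m\subset L_n$.

Let $Y$ represent $x\in N_\sharp(\mathcal K)\cap H$, and let $\ell\in L_n$. The homogenization of $h$ is nonnegative at $Y\ell$ and at $Y(\mathbf e_0-\ell)$, and it vanishes at their sum $(1,x)$. Hence $Y\ell\in\operatorname{cone}(\mathcal K\cap H)$, and so $AY\ell\in\operatorname{cone}(\mathcal K')$.

Now set $Z=AYA^{\mathrm T}$. For $\ell'\in L_m$ and $\ell=A^{\mathrm T}\ell'$ we get
$$Z\mathbf e_0=(1,\phi(x)),\qquad Z\ell'=AY\ell,\qquad(\mathbf e_0-\ell')^{\mathrm T}Z\ell'=(\mathbf e_0-\ell)^{\mathrm T}Y\ell=0.$$
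So $Z$ represents $\phi(x)$ over $\mathcal K'$, and it is symmetric if $Y$ is. □

### 2.2. Graphs, polytopes and facets

Throughout, $G$ is a simple graph with nodes $v_1,\dots,v_n$. The polytope $\mathrm{STAB}(G)$ is the convex hull of the incidence vectors of its stable sets. The polytope $\mathrm{FRAC}(G)$ consists of the points of $[0,1]^n$ with $x_i+x_j\le1$ for every edge $[v_i,v_j]$. We abbreviate $N_\sharp^k(\mathrm{FRAC}(G))$ to $N_\sharp^k(G)$. This polytope contains $\mathrm{STAB}(G)$, so it is full-dimensional.

We always denote by $\pi$ an inequality $a\cdot x\le b$ on $\mathbb R^n$. Given an affine map $\phi$, an inequality $\bar\pi$ in the variables $y$ *extends* $\pi$ if putting $y=\phi(x)$ turns it into $\pi$. The next lemma is the usual dimension count for lifted inequalities.

**Lemma 2.2.** *Let $P\subset\mathbb R^n$ and $Q\subset\mathbb R^{n+s}$ be full-dimensional polytopes. Let $\phi:\mathbb R^n\to\mathbb R^{n+s}$ and $\sigma:\mathbb R^{n+s}\to\mathbb R^s$ be affine maps such that $\phi$ is injective, $\phi(P)\subset Q$ and $\sigma\circ\phi=0$. Suppose that $\bar\pi$ is valid for $Q$ and extends a facet $\pi$ of $P$, and let $F$ be the face of $Q$ that it defines. If $\sigma(F)$ spans $\mathbb R^s$, then $F$ is a facet.*

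**Proof.** The image under $\phi$ of the facet of $P$ is an $(n-1)$-dimensional subset of $F$ on which $\sigma$ vanishes. Thus $\sigma$ maps the affine hull of $F$ onto $\mathbb R^s$, with fibers of dimension at least $n-1$. It follows that $\dim F\ge n+s-1$. Also $F\ne Q$, because $\pi$ is strict at some point of $P$. □

## 3. Stretching of a node

Partition the neighbors of $v_n$ into sets $V_1,\dots,V_s$, where $s\ge1$ and empty sets are allowed. The corresponding *stretching* $G'$ is obtained by removing the edges at $v_n$ and adding, for each $i$, a node $v_{n+i}$ adjacent to $v_n$ and to all of $V_i$. We call $v_n$ the *center* and the new nodes the *ends*. Wolsey's stretching is the case of two non-empty parts. As observed in [9] (see also [3]), odd and star subdivisions are stretchings too.

In Sections 3–5 we fix $k\ge0$ and write
$$P=N_\sharp^k(G),\qquad Q=N_\sharp^k(G').$$
A hat denotes the first $n-1$ coordinates of a vector. Define
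$$\phi(x)=(\hat x,\,1-x_n,\,x_n,\dots,x_n),\qquad\sigma_i(y)=1-y_n-y_{n+i}\quad(i=1,\dots,s).$$
We call $\sigma(y)=(\sigma_1(y),\dots,\sigma_s(y))$ the *slack vector* of $y$. It is nonnegative on $\mathrm{FRAC}(G')$, and $\sigma\circ\phi=0$. Let $W_i$ be the set of extreme points of $Q$ whose slack vector is a positive multiple of $\mathbf e_i$.

**Lemma 3.1.**

1. *If $x\in P$, then $\phi(x)\in Q$. This remains true if a coordinate of $\phi(x)$ is replaced by $0$.*
2. *If $y\in Q$ and $\sigma_i(y)=0$ for all $i\ge2$, then $(\hat y,y_{n+1})\in P$.*

**Proof.** All the maps involved are substitutions. By Lemma 2.1, with $h=0$ in part 1 and $h=\sum_{i\ge2}\sigma_i$ in part 2, we may assume that $k=0$.

1. Under $\phi$, each edge inequality of $G'$ becomes an edge inequality of $G$ or $1\le1$. Replacing a coordinate by $0$ does not violate any of them.

2. Only the edges at $v_n$ need checking. We have $y_{n+1}\le1-y_n=y_{n+i}$ for $i\ge2$. So for every $i\ge1$ and $v_j\in V_i$, we get $y_j+y_{n+1}\le y_j+y_{n+i}\le1$. □

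By part 1, Lemma 2.2 applies to $P$, $Q$, $\phi$ and $\sigma$. The first facet theorem is now immediate.

**Theorem 3.2** ([1, Theorem 4.2]). *Let $s=2$ and let $\pi$ define a facet of $P$. Suppose that*
$$\bar\pi:\ \hat a\cdot\hat y+a_n(y_n+y_{n+1}+y_{n+2})\le b+a_n$$
*is valid for $Q$, and that $\max\{\hat a\cdot\hat y+a_ny_{n+i}:y\in W_i\}=b$ for $i=1,2$. Then $\bar\pi$ defines a facet of $Q$.*

**Proof.** The inequality $\bar\pi$ extends $\pi$. On $W_i$ it reads $\hat a\cdot\hat y+a_ny_{n+i}\le b$, so each $W_i$ contains a tight point. The slack vectors of these two points span $\mathbb R^2$, and Lemma 2.2 applies. □

## 4. Odd subdivision of an edge

The *odd subdivision* of $[v_1,v_2]$ replaces this edge by a path $v_1,v_{n+1},v_{n+2},v_2$. Up to labels, it is a stretching of $v_1$ with center $v_{n+1}$, ends $v_1$ and $v_{n+2}$, and $V_2=\{v_2\}$. In the present labels,
$$\phi(x)=(x,1-x_1,x_1),\qquad\sigma(y)=(1-y_1-y_{n+1},\ 1-y_{n+1}-y_{n+2}).$$
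It is equally a stretching of $v_2$. Writing $y_G=(y_1,\dots,y_n)$, Lemma 3.1 therefore gives
$$x\in P\ \Longrightarrow\ \phi(x)\in Q\ \text{ and }\ (x,x_2,1-x_2)\in Q,\tag{4.1}$$
$$y\in Q,\ \sigma_2(y)=0\ \Longrightarrow\ y_G\in P.\tag{4.2}$$

Wolsey's lifted inequality is $a\cdot y_G+b'(y_{n+1}+y_{n+2})\le b+b'$, that is,
$$\bar\pi:\ a\cdot y_G-b\le b'\sigma_2(y).\tag{4.3}$$
As in [1, (3.8)], let $b'$ be the least nonnegative number for which (4.3) holds at all extreme points of $Q$ with $\sigma_2>0$.

**Theorem 4.1** ([1, Theorems 3.4 and 3.5]). *If $\pi$ is valid for $P$, then (4.3) is valid for $Q$. If, in addition, $\pi$ defines a facet of $P$ other than $x_1+x_2\le1$ and $b'>0$, then (4.3) defines a facet of $Q$.*

**Proof.** The extreme points with $\sigma_2>0$ satisfy $\bar\pi$ by the choice of $b'$, and the others satisfy it by (4.2).

For the second claim, note that $\bar\pi$ extends $\pi$. Choose $x$ on the facet with $x_1+x_2<1$. The point $(x,x_2,1-x_2)$ lies in $Q$ by (4.1), is tight, and has slack vector $(1-x_1-x_2,0)$. Since $b'$ is positive and minimal, some extreme point with $\sigma_2>0$ is also tight. The two slack vectors span $\mathbb R^2$, and Lemma 2.2 applies. □

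## 5. Subdivision of a star

The *subdivision of the star* at a non-isolated node $v_n$ inserts one new node in each edge at $v_n$. It is the stretching in which every $V_i$ is a single node. The argument below works for any stretching, and we return to the notation of Section 3.

Lipták and Lovász [8] lift $\pi$ to an inequality of the form
$$\hat a\cdot\hat y+\Big(\sum_{i=1}^sc_i-a_n\Big)y_n+\sum_{i=1}^sc_iy_{n+i}\le b+\sum_{i=1}^sc_i-a_n,$$
that is,
$$\bar\pi:\ \hat a\cdot\hat y+a_n(1-y_n)-b\le\sum_{i=1}^sc_i\sigma_i(y).\tag{5.1}$$
On $W_i$ only the $i$th term on the right is present. As in [1, (5.8)], let $c_i$ be the least nonnegative number for which (5.1) holds on $W_i$.

**Theorem 5.1** (for stars, [1, Theorem 5.3]). *Let $G'$ be any stretching of $G$ at $v_n$, and let $\pi$ define a facet of $P$ other than $x_n\ge0$. If (5.1) is valid for $Q$, then it defines a facet of $Q$.*

**Proof.** The inequality $\bar\pi$ extends $\pi$. By Lemma 2.2, it suffices to find, for each $i$, a tight point of $Q$ whose slack vector is a positive multiple of $\mathbf e_i$.

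If $c_i>0$, the minimality of $c_i$ gives such a point in $W_i$. If $c_i=0$, choose $x$ on the facet with $x_n>0$ and replace coordinate $n+i$ of $\phi(x)$ by $0$. The resulting point lies in $Q$ by Lemma 3.1, has slack vector $x_n\mathbf e_i$, and makes both sides of (5.1) vanish. □

**Remark 5.2.** The exclusion of $x_n\ge0$ is automatic in the customary setting $a\ge\mathbf 0$. It is absent from the statement of [1, Theorem 5.3], but it is necessary. For $\pi:-x_n\le0$ every $c_i$ is zero, and $\bar\pi$ is $y_n\le1$. This inequality is valid but is not a facet, being the sum of $y_n+y_{n+1}\le1$ and $-y_{n+1}\le0$.

## 6. Clique subdivision of an edge

Let $K$ be a clique containing $v_1$ and $v_2$, and let $\hat K=K\setminus\{v_1,v_2\}$. The *clique subdivision* of $[v_1,v_2]$ in $K$, introduced in [1], is the odd subdivision of this edge followed by joining both new nodes to all of $\hat K$. For this operation, facets are lifted in [1] only for the stable set polytope. That result also follows from Lemma 2.2.

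**Proposition 6.1** ([1, Proposition 6.2]). *Let $G'$ be this clique subdivision and let $\pi$ be valid for $\mathrm{STAB}(G)$. Suppose that*
$$b'=\max\{a\cdot x-b:x\in\mathrm{STAB}(G-[v_1,v_2])\}>0.$$
*Then*
$$\bar\pi:\ a\cdot y_G+b'\big(y(\hat K)+y_{n+1}+y_{n+2}\big)\le b+b'$$
*is valid for $\mathrm{STAB}(G')$. It defines a facet if $\pi$ defines a facet of $\mathrm{STAB}(G)$ other than $x(K)\le1$.*

**Proof.** Put $\sigma_1(y)=1-y(\hat K)-y_1-y_{n+1}$ and $\sigma_2(y)=1-y(\hat K)-y_{n+1}-y_{n+2}$. Then $\bar\pi$ reads $a\cdot y_G-b\le b'\sigma_2(y)$. A stable set of $G'$ with $\sigma_2=0$ cannot contain both $v_1$ and $v_2$, so its restriction to $G$ satisfies $\pi$. One with $\sigma_2=1$ satisfies $\bar\pi$ by the definition of $b'$. This proves validity.

The affine maps
$$\phi(x)=(x,\,1-x(\hat K)-x_1,\,x_1),\qquad\psi(x)=(x,\,x_2,\,1-x(\hat K)-x_2)$$
send stable sets of $G$ to stable sets of $G'$. Moreover, $\sigma\circ\phi=0$ and $\bar\pi$ extends $\pi$.

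For $x$ on the facet with $x(K)<1$, the point $\psi(x)$ is tight and has slack vector $(1-x(K),0)$. A stable set $x^*$ attaining $b'$ violates $\pi$, so it contains $v_1$ and $v_2$ and avoids $\hat K$. Thus $(x^*,0,0)$ is a tight point of $\mathrm{STAB}(G')$ with slack vector $(0,1)$. Lemma 2.2 applies. □

Theorem 6.5 of [1] asserts that $r_\sharp(G')\ge r_\sharp(G)$ for every clique subdivision. To refute it we use three standard facts, the first two from [10].

- For every $j$, we have $N_\sharp(\mathcal K)\subset\operatorname{conv}\{x\in\mathcal K:x_j\in\{0,1\}\}$.
- The inequality of a clique with $m\ge2$ nodes is valid for $N_\sharp^{m-2}(G)$, and $r_\sharp(K_m)=m-2$.
- The polytope $\mathrm{STAB}(C_5)$ is described by nonnegativity, the edge inequalities and $x_1+\dots+x_5\le2$ (see [4]).

**Example 6.2.** Let $G=K_8$ and $K=\{v_1,\dots,v_4\}$, and put $B=\{v_5,\dots,v_8\}$. We show that
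$$r_\sharp(G')\le5<6=r_\sharp(G).$$

The two nodes of $\hat K$ are adjacent to all other nodes of $G'$. The rest of $G'$ is a 5-cycle $v_1,v_9,v_{10},v_2,B$ in which one node has been expanded into the clique $B$. Hence a point $y\ge\mathbf 0$ with $y(\hat K)\le1$ lies in $\mathrm{STAB}(G')$ exactly when
$$(y_1,y_9,y_{10},y_2,y(B))\in(1-y(\hat K))\,\mathrm{STAB}(C_5).$$
So $\mathrm{STAB}(G')$ is described by nonnegativity, inequalities of cliques with at most seven nodes, and
$$2y(\hat K)+y(B)+y_1+y_2+y_9+y_{10}\le2.\tag{6.1}$$
These clique inequalities are valid for $N_\sharp^5(G')$. By two applications of the first fact, it remains to check (6.1) at the points of $N_\sharp^3(G')$ with $y_9,y_{10}\in\{0,1\}$. Such points satisfy all inequalities of cliques with five nodes.

If $y_9=1$, then $y(\hat K)=y_1=y_{10}=0$, and (6.1) reduces to the inequality of the clique $B\cup\{v_2\}$. The case $y_{10}=1$ is symmetric. If $y_9=y_{10}=0$, then (6.1) is the sum of the inequalities of the cliques $\{v_1,v_3,v_4,v_5,v_6\}$ and $\{v_2,v_3,v_4,v_7,v_8\}$. Therefore $N_\sharp^5(G')=\mathrm{STAB}(G')$.

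**Remark 6.3.** The step that fails in [1] is part 1 of Lemma 6.4, according to which $x\notin\mathrm{STAB}(G)$ implies $(x,x_2,x_1)\notin\mathrm{STAB}(G')$. Take $G=K_3$, $K=\{v_1,v_2\}$ and $x=\frac25(1,1,1)$. Then $x\notin\mathrm{STAB}(K_3)$, whereas $\frac25(1,1,1,1,1)\in\mathrm{STAB}(C_5)$.

## 7. Counter-examples to the $N-N_0$ conjecture

Lipták and Tunçel [9] conjectured that $N_0^k(G)=N^k(G)$ for all $G$ and $k$. Au and Tunçel [2] found a graph on seven nodes for which this fails with $k=2$. Lemma 3.1 shows that any such failure survives stretching.

**Theorem 7.1** ([1, Theorem 7.1]). *Let $G'$ be obtained from $G$ by a stretching, for instance by an odd subdivision or a star subdivision. If $N_0^k(G)\ne N^k(G)$, then $N_0^k(G')\ne N^k(G')$.*

**Proof.** The two parts of Lemma 3.1 show that $x\in N_\sharp^k(G)$ if and only if $\phi(x)\in N_\sharp^k(G')$. Thus $\phi$ maps $N_0^k(G)\setminus N^k(G)$ into $N_0^k(G')\setminus N^k(G')$. □

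**Remark 7.2.** An odd subdivision of every edge of the graph in [2] produces a triangle-free counter-example, whose clique relaxation equals its fractional relaxation. This recovers the conclusion of [1, Section 7] that the conjecture also fails when one starts from the clique relaxation.

## References

[1] N.E. Aguilera, M.S. Escalante, P.G. Fekete, On the facets of lift-and-project relaxations under graph operations, Discrete Appl. Math. 164 (2014) 360–372.

[2] Y.H. Au, L. Tunçel, On the polyhedral lift-and-project methods and the fractional stable set polytope, Discrete Optim. 6 (2009) 206–213.

[3] Y.H. Au, L. Tunçel, On rank-monotone graph operations and minimal obstruction graphs for the Lovász–Schrijver SDP hierarchy, arXiv:2401.01476, 2024.

[4] V. Chvátal, On certain polytopes associated with graphs, J. Combin. Theory Ser. B 18 (1975) 138–154.

[5] W. Cook, S. Dash, On the matrix-cut rank of polyhedra, Math. Oper. Res. 26 (2001) 19–30.

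[6] G. Cornuéjols, V. Patil, A hereditary property of cutting plane procedures, arXiv:2609.02038, 2026.

[7] S.-P. Hong, L. Tunçel, Unification of lower-bound analyses of the lift-and-project rank of combinatorial optimization polyhedra, Discrete Appl. Math. 156 (2008) 25–41.

[8] L. Lipták, L. Lovász, Critical facets of the stable set polytope, Combinatorica 21 (2001) 61–88.

[9] L. Lipták, L. Tunçel, The stable set problem and the lift-and-project ranks of graphs, Math. Program. B 98 (2003) 319–353.

[10] L. Lovász, A. Schrijver, Cones of matrices and set-functions and 0–1 optimization, SIAM J. Optim. 1 (1991) 166–190.

[11] L.A. Wolsey, Further facet generating procedures for vertex packing polytopes, Math. Program. 11 (1976) 158–163.
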